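\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\pre}{\mathit{prec}}
\newcommand{\just}{\mathit{just}}
\newcommand{\cons}{\mathit{cons}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\ext}{\mathit{ext}}
\newcommand{\Lt}{\mathit{Lt}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dt}[2]{\langle #1,#2\rangle}

\title{Unconditional Results on Bijective Translations\\ among Default Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known translations from constrained and rational default logic into Reiter default logic may turn one extension into many. We ask whether this can be avoided, and give unconditional answers in three settings.

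For countable theories, which include those with open defaults, we determine which families of theories each semantics represents bijectively when new symbols are allowed. Reiter default logic represents exactly the Borel families and rational default logic exactly the analytic families. Justified and constrained default logic represent, respectively, the nonempty ones among these. We also give the complete classification for recursively enumerable theories. We exhibit a constrained theory with four open defaults such that every faithful translation into a countable Reiter or justified theory makes continuum many copies of each of uncountably many extensions.

For finite closed first-order theories without equality the answer is the opposite: in all four semantics, theories having an extension can be translated bijectively, in polynomial time, into normal first-order theories. For finite propositional theories, bijective modular translations from constrained or rational to Reiter or justified default logic need exponentially many defaults or variables. Non-modular translations between finite propositional theories are not settled here.
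\end{abstract}

\section{Introduction}

A default theory describes a family of possible sets of beliefs, its extensions. The variants of default logic can therefore be compared by asking which families they describe. When new symbols are allowed, this question has two forms. A \emph{faithful} translation produces a theory whose extensions, restricted to the original language, are the original extensions. A \emph{bijective} faithful translation also produces each of them only once. The second form is the relevant one when extensions stand for objects to be listed, counted or told apart.

Delgrande and Schaub~\cite{DS} translated justified~\cite{Luk}, constrained~\cite{DSJ} and rational~\cite{MT} default logic faithfully into the original logic of Reiter~\cite{Rei}. Liberatore~\cite{Lib} observed that the last two translations are not bijective, if an extension is understood as a set of conclusions. The reason is that these two logics can keep a choice in the justifications without showing it in the conclusions. He asked whether bijective translations from them into Reiter or justified default logic exist. For finite propositional theories, he proved that one running in polynomial time would imply $\mathrm{NP}^{\mathrm{NP}}=\mathrm{UP}^{\mathrm{NP}}$, and he pointed to an unconditional negative result as the ideal answer.

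In this article we obtain unconditional answers. The main result concerns default logic in the generality in which Reiter defined it, where a default with free variables stands for infinitely many instances. We characterize the families that countable theories represent in each of the four semantics, with and without the bijection, and then do the same for recursively enumerable (r.e.) theories. The outcome is shown in Table~\ref{table}. The choices hidden in the justifications account precisely for the difference between Borel and analytic sets. This difference already appears in a theory of four open defaults, which has no bijective translation into any countable Reiter or justified theory, computable or not.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|}
 & Countable theories & R.e.\ theories\\ \hline
Reiter & Borel & $\Delta^1_1$\\
Justified & nonempty Borel & nonempty $\Delta^1_1$, with an injective witness system\\
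Rational & analytic & $\Sigma^1_1$\\
Constrained & nonempty analytic & nonempty $\Sigma^1_1$, with a witness system\\ \hline
\end{tabular}
\caption{The bijectively representable families (Theorems~\ref{main} and~\ref{effective}; witness systems are in Definition~\ref{witness}). If the bijection is not required, the Reiter row becomes the rational row, the justified row becomes the constrained row, and the other two do not change.}
\label{table}
\end{table}

We then turn to finite sets of closed defaults. In first-order logic without equality, all four semantics have bijective polynomial-time translations into normal default logic, provided the original theory has an extension (Theorem~\ref{polytime}). In propositional logic we consider modular translations, in which the translated defaults do not depend on the background theory and each fact is translated separately. This notion is more liberal than the modularity used by Gottlob~\cite{Got} and Janhunen~\cite{Jan}. Every modular translation from constrained or rational to Reiter or justified default logic with polynomially many defaults and variables makes exponentially many copies of some extension (Theorem~\ref{modular}). We do not settle the finite propositional question without modularity.

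The representation of families \emph{without} new symbols has been studied for Reiter default logic by Marek, Treur and Truszczy\'nski~\cite{MTT}, and by topological means for logic programs by Ferry~\cite{Fer}. That problem is of a different nature: even countable families of mutually inconsistent theories may then fail to be representable~\cite{MTT}. Marek, Nerode and Remmel related extensions and stable models to branches of recursive trees~\cite{MNR92,MNR94}, and proved that recursive normal theories have an extension that is r.e.\ in the halting set (see~\cite{MNR97}). We use both ideas, together with Liberatore's way of hiding choices in justifications. To our knowledge, the classification in Table~\ref{table} and the resulting separation are new.

\section{Definitions}

\subsection{Default Logics}

A language $L$ is the set of sentences over a countable propositional or first-order signature. An \emph{atom} is a propositional variable, or a predicate without arguments. A default $d=\frac{\alpha:\beta}{\gamma}$ has precondition $\pre(d)=\alpha$, justification $\just(d)=\beta$ and consequence $\cons(d)=\gamma$. A missing precondition is $\top$. The default is \emph{normal} if $\beta=\gamma$, and \emph{closed} if its three formulae are sentences. An open default stands for the set of its ground instances.

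A default theory is a pair $T=\dt DW$, where $D$ is a set of closed defaults and $W$ is a consistent set of sentences. All default theories in this article are therefore countable. We call $T$ r.e.\ if its language is computable and $D$ and $W$ are r.e.

We use the operational semantics~\cite{FM,Lib}, disregarding the order in which defaults are applied. For $G\subseteq D$, let $E(G)=\Cn(W\cup\cons(G))$. The set $G$ is
\begin{itemize}
\item \emph{grounded} if it can be arranged in a finite or infinite sequence in which every precondition follows from $W$ and the earlier consequences;
\item \emph{locally successful} if $E(G)$ is consistent and so is $E(G)\cup\{\just(d)\}$ for each $d\in G$;
\item \emph{globally successful} if $E(G)\cup\just(G)$ is consistent.
\end{itemize}
A set is grounded if and only if it is a union of finite grounded sets. By compactness, a set is successful if and only if all its finite subsets are.

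A grounded set $G$ is \emph{selected} if it is successful as indicated below and is \emph{complete}, that is, it contains every $d\in D$ that has $\pre(d)\in E(G)$ and satisfies the condition in the last column.
\begin{center}
\begin{tabular}{l|l|l}
 & Success & Condition on $d$\\ \hline
Reiter & local & $E(G)\cup\{\just(d)\}$ is consistent\\
Justified & local & $G\cup\{d\}$ is locally successful\\
Rational & global & $E(G)\cup\just(G)\cup\{\just(d)\}$ is consistent\\
Constrained & global & $G\cup\{d\}$ is globally successful
\end{tabular}
\end{center}
The \emph{extensions} of $T$ are the sets $E(G)$ with $G$ selected, and they form the family $\ext(T)$. As in~\cite{Lib}, justifications are not part of an extension.

In justified and constrained default logic the selected sets are the maximal grounded successful sets, so an extension always exists. If every justification entails the corresponding consequence, the rational and constrained semantics coincide. If all defaults are normal, all four semantics coincide. The following property distinguishes the two local semantics from the global ones.

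\begin{lemma}\label{recover}
In Reiter and justified default logic, if $G$ is selected and $E=E(G)$ then
\[
G=\{d\in D\mid \pre(d)\in E,\ \cons(d)\in E,\ \neg\just(d)\notin E\}.
\]
In particular, different selected sets generate different extensions.
\end{lemma}

\begin{proof}
The defaults of $G$ satisfy the three conditions because $G$ is grounded and locally successful. If $d$ satisfies them, then $E(G\cup\{d\})=E$ and $\just(d)$ is consistent with $E$. Completeness gives $d\in G$ in both semantics.
\end{proof}

\subsection{Translations}

A \emph{family} over $L$ is a set of consistent and deductively closed subsets of $L$.

\begin{definition}
Let $T'$ be a default theory in a language $L'\supseteq L$. A \emph{copy} of $E\subseteq L$ is an extension $E'$ of $T'$ such that $E'\cap L=E$. The theory $T'$ \emph{represents} the family $\F=\{E'\cap L\mid E'\in\ext(T')\}$. It does so \emph{bijectively} if every member of $\F$ has exactly one copy. It is a \emph{(bijective) faithful translation} of a theory $T$ in $L$ if it represents $\ext(T)$ (bijectively).
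\end{definition}

For finite propositional theories these are the notions of~\cite{Lib}. When r.e.\ theories are considered, $L$ and $L'$ are computable.

\subsection{Borel and Analytic Families}

Once the sentences are numbered, the subsets of $L$ are points of the Cantor space. A set of such points is \emph{Borel} if it can be obtained from the sets $\{E\mid\varphi\in E\}$ by complements and countable unions. It is \emph{analytic} if it is empty or a continuous image of $\omega^\omega$. The effective counterparts of these classes are $\Delta^1_1$ and $\Sigma^1_1$. The restriction map $E'\mapsto E'\cap L$ is continuous, and it is computable for computable languages.

A \emph{tree} is a prefix-closed set of finite sequences of natural numbers, and its \emph{branches} are its infinite paths. We use the following classical results; see~\cite[Sections 13--15, 18, 27]{Kec} for the first three and~\cite[Section 4D]{Mos} for the last.

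\begin{property}\label{param}
Projections of Borel sets and continuous images of analytic sets are analytic. Every nonempty Borel set is the image, under a continuous injection, of the set of branches of a tree without leaves. Every uncountable Borel set has the cardinality of the continuum.
\end{property}

\begin{property}[Lusin--Souslin, Lusin--Novikov]\label{lusin}
If a continuous map is injective on a Borel set, or more generally countable-to-one on it, then the image of that set is Borel.
\end{property}

\begin{property}\label{illfounded}
The set of trees having a branch is not Borel.
\end{property}

\begin{property}\label{light}
The $\Sigma^1_1$ sets are the images of the sets of branches of computable trees under computable maps. A set is $\Delta^1_1$ if and only if the tree and the map can be chosen so that the map is injective on the branches. The image of a $\Delta^1_1$ set under a computable map that is injective on it is $\Delta^1_1$.
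\end{property}

We denote the halting set by $K$. A set is $\Sigma^0_2$ if and only if it is r.e.\ with oracle $K$.

\section{Unrestricted Translations}

In this section, the only requirement on the result of a translation is that it is a countable default theory.

\subsection{From Default Theories to Families}

Being an extension means that a suitable set of defaults exists. In the local semantics this quantifier over sets can be removed.

\begin{lemma}\label{upper}
The family represented by a theory $T'$ is analytic, and it is $\Sigma^1_1$ if $T'$ is r.e. In Reiter and justified default logic, $\ext(T')$ is Borel. A family represented bijectively by $T'$ in one of these two logics is Borel, and it is $\Delta^1_1$ if $T'$ is r.e.
\end{lemma}

\begin{proof}
The condition ``$G$ is selected and $E'=E(G)$'' only quantifies over sentences, defaults, finite sequences and proofs. It is therefore a Borel condition on $(G,E')$, and an arithmetical one if $T'$ is r.e. Projecting away $G$ and restricting to $L$ gives the first claim.

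In Reiter and justified default logic, $G$ can be replaced by its definition from $E'$ in Lemma~\ref{recover}. Hence $\ext(T')$ is Borel, and it is arithmetical if $T'$ is r.e. If the representation is bijective, restriction is injective on $\ext(T')$, and Properties~\ref{lusin} and~\ref{light} apply.
\end{proof}

\subsection{From Families to Default Theories}

All our representations are instances of one construction. A \emph{forest} is a countable partial order $S$ in which the nodes strictly below each node form a finite chain. Their number is the \emph{depth} of the node. A \emph{branch} of a forest is an infinite maximal chain. Each node $\sigma$ has a label $\lambda(\sigma)\subseteq L$. The label $\lambda(C)$ of a chain $C$ is the deductive closure in $L$ of the union of the labels of its nodes.

We introduce a new atom $h_\sigma$ for each node, and let
\[
W_S=\{\neg(h_\sigma\wedge h_\tau)\mid \sigma \text{ and } \tau\text{ are incomparable}\}.
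\]
Two theories $N(S)$ and $H(S)$ are built on this background. For each $\sigma\in S$ and each $\varphi\in\lambda(\sigma)\cup\{\top\}$ they contain, respectively, the defaults
\[
\frac{:h_\sigma\wedge\varphi}{h_\sigma\wedge\varphi}
\qquad\text{and}\qquad
\frac{:h_\sigma\wedge\varphi}{\varphi}.
\]
Both theories choose a maximal chain. The normal theory $N(S)$ records this choice in the extension, while $H(S)$ hides it.

\begin{lemma}\label{forest}
Let $S$ be a nonempty forest in which all chains have consistent labels.
\begin{enumerate}
\item In all four semantics, the extensions of $N(S)$ are in bijection with the maximal chains $C$ of $S$. The extension associated with $C$ is a copy of $\lambda(C)$.
\item In the constrained and rational semantics, $H(S)$ bijectively represents the family of the labels of the maximal chains.
\end{enumerate}
\end{lemma}

\begin{proof}
There are no preconditions, and justifications entail consequences. In all the stated cases, the selected sets are thus the maximal globally successful sets.

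If a set of defaults is globally successful, its nodes form a chain. Conversely, let $G_C$ be the set of all defaults of the nodes of a chain $C$. Every model of $\lambda(C)$ becomes a model of $W_S\cup\just(G_C)$ by making $h_\sigma$ true exactly for $\sigma\in C$. Hence $G_C$ is globally successful and $E(G_C)\cap L=\lambda(C)$. The selected sets are therefore the sets $G_C$ with $C$ maximal.

Two different maximal chains contain incomparable nodes, so in $N(S)$ they generate different extensions. In $H(S)$ we have $E(G_C)=\Cn(W_S\cup\lambda(C))$, which depends only on $\lambda(C)$.
\end{proof}

Reiter and rational default logic can also discard the finite chains. Let $N^+(S)$ and $H^+(S)$ be obtained by adding new atoms $\ell_n$, the facts $h_\sigma\to\ell_n$ for all nodes $\sigma$ of depth $n$, and the defaults $\frac{:\neg\ell_n}{\bot}$, for all $n\in\omega$.

\begin{lemma}\label{branches}
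Let $S$ be a forest whose branches have consistent labels. The two conclusions of Lemma~\ref{forest}, with branches in place of maximal chains, hold respectively for $N^+(S)$ in Reiter default logic and for $H^+(S)$ in rational default logic.
\end{lemma}

\begin{proof}
A successful set $G$ contains none of the new defaults. The formula $\neg\ell_n$ is consistent with $E(G)\cup\just(G)$ if and only if $G$ has no default of a node of depth $n$. In $N^+(S)$ the set $E(G)\cup\just(G)$ equals $E(G)$. In both cases, then, $G$ is selected if and only if it is a maximal globally successful set of old defaults whose nodes meet every depth.

The nodes of such a set $G$ form a branch $C$. Since $G\subseteq G_C$ and $G_C$ is globally successful, $G=G_C$. Conversely, $G_C$ is maximal for every branch $C$, because a node outside $C$ is incomparable with some node of $C$. The rest is as in Lemma~\ref{forest}, with all atoms $\ell_n$ set to true.
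\end{proof}

\begin{theorem}\label{main}
Let $\F$ be a family over $L$.
\begin{enumerate}
\item $\F$ is bijectively representable in Reiter default logic if and only if it is Borel, and in justified default logic if and only if it is Borel and nonempty.
\item $\F$ is bijectively representable in rational default logic if and only if it is analytic, and in constrained default logic if and only if it is analytic and nonempty.
\item If the bijection is not required, Reiter and rational default logic represent exactly the analytic families. Justified and constrained default logic represent exactly the nonempty analytic families.
\end{enumerate}
\end{theorem}

\begin{proof}
The conditions are necessary by Lemma~\ref{upper} and because justified and constrained extensions always exist. The single default $\frac{:\top}{\bot}$ represents the empty family in Reiter and rational default logic.

Let $\F$ be nonempty and analytic. There are a tree $S$ without leaves and a continuous map $f$ from its branches onto $\F$. If $\F$ is Borel, we can take $f$ injective by Property~\ref{param}. Let $\lambda(\sigma)$ be the intersection of the sets $f(C)$ over the branches $C$ through $\sigma$. If $\varphi\in f(C)$, then by continuity $\varphi\in\lambda(\sigma)$ for some $\sigma\in C$. Hence $\lambda(C)=f(C)$ for every branch.

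The maximal chains of $S$ are its branches, so Lemma~\ref{forest} applies. The theory $H(S)$ represents $\F$ bijectively in constrained and rational default logic. The theory $N(S)$ represents $\F$ in all four semantics, and it does so bijectively when $f$ is injective.
\end{proof}

The use of $N(S)$ in this proof also gives the following result.

\begin{corollary}
Every countable theory having an extension, in any of the four semantics, has a faithful translation into a countable normal theory without preconditions. For Reiter and justified theories the translation can be made bijective.
\end{corollary}

\subsection{From Constrained and Rational to Reiter and Justified}

By Theorem~\ref{main}, a constrained or rational theory has a bijective translation into Reiter default logic exactly when its family of extensions is Borel. We now show a small theory for which this fails.

The signature has a constant $0$, a unary function $s$, binary predicates $R$, $F$ and $\Lt$, and an atom $b$. The ground terms are identified with the natural numbers. The background theory $W_0$ consists of the universal closures of
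\[
\Lt(x,s(x)),\qquad \Lt(x,y)\to \Lt(x,s(y)),\qquad
\neg\big(F(n,x)\wedge F(n,y)\wedge \Lt(x,y)\big).
\]
It makes $F$ a partial function on ground terms. The theory $T_0$ has this background and four open defaults:
\[
\frac{:R(x,y)}{R(x,y)},\qquad
\frac{:\neg R(x,y)}{\neg R(x,y)},\qquad
\frac{:F(n,x)}{\top},\qquad
\frac{:F(n,x)\wedge F(s(n),y)\wedge\neg R(x,y)\wedge b}{b}.
\]
No Skolemization is needed, so taking ground instances agrees with Reiter's treatment of open defaults. Justifications entail consequences, so the constrained and rational extensions of $T_0$ are the same.

The first two defaults choose a graph. The third chooses a sequence of vertices, and does not reveal it. The fourth concludes $b$ if this sequence is not a walk in the graph. For $\rho\subseteq\omega^2$, let $E_\rho$ be the deductive closure of $W_0$, the facts $R(x,y)$ for $(x,y)\in\rho$, and the facts $\neg R(x,y)$ for $(x,y)\notin\rho$.

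\begin{lemma}\label{walk}
$E_\rho$ is a constrained extension of $T_0$ if and only if there is a function $f:\omega\to\omega$ such that $(f(n),f(n+1))\in\rho$ for all $n$.
\end{lemma}

\begin{proof}
For any $f:\omega\to\omega$, let $M_f$ be the model of $W_0$ on $\omega$ in which $\Lt$ is the usual order, $R$ is $\rho$, $F$ is the graph of $f$, and $b$ is true.

Suppose $f$ is as in the statement. Let $G$ consist of the instances of the first three defaults whose justifications hold in $M_f$. This set is globally successful and $E(G)=E_\rho$. The justifications of the other instances of these defaults contradict $W_0\cup\just(G)$. An instance of the fourth default could be added only if $x=f(n)$, $y=f(n+1)$ and $(x,y)\notin\rho$, which is impossible. So $G$ is selected.

Conversely, let $G$ be selected and $E(G)=E_\rho$. Since $b\notin E_\rho$, the set $G$ has no instance of the fourth default. Its instances of the first two agree with $\rho$. Its instances of the third define a partial function, which we extend to a total function $f$. All justifications of $G$ hold in $M_f$. If $(f(n),f(n+1))\notin\rho$ for some $n$, then the justification of an instance of the fourth default also holds in $M_f$. This contradicts the maximality of $G$.
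\end{proof}

\begin{theorem}\label{four}
Consider $T_0$ in constrained or rational default logic. In every faithful translation of $T_0$ into a countable Reiter or justified theory, uncountably many extensions of $T_0$ have $2^{\aleph_0}$ copies each. In particular, no such translation is bijective.
\end{theorem}

\begin{proof}
Identify finite sequences with natural numbers. Map each tree to $E_\rho$, where $\rho$ is its parent-child relation. This map is Borel, since by compactness $\varphi\in E_\rho$ is an open condition on $\rho$. By Lemma~\ref{walk}, the preimage of $\ext(T_0)$ is the set of trees having a branch. By Property~\ref{illfounded}, $\ext(T_0)$ is not Borel.

Let $T'$ be a translation as in the statement. The set $\ext(T')$ is Borel by Lemma~\ref{upper}. Let $\mathcal U$ be the set of extensions of $T_0$ having uncountably many copies, and suppose that $\mathcal U$ is countable. Removing the copies of its members from $\ext(T')$ leaves a Borel set on which restriction is countable-to-one. By Property~\ref{lusin}, $\ext(T_0)\setminus\mathcal U$ is Borel. Then so is $\ext(T_0)$, a contradiction.

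Hence $\mathcal U$ is uncountable. The copies of each of its members form an uncountable Borel set, which has cardinality $2^{\aleph_0}$.
\end{proof}

\section{Translations into Recursively Enumerable Theories}

The theories built for Theorem~\ref{main} need not be effectively given. For Reiter and rational default logic, Lemma~\ref{branches} removes this defect. Justified and constrained default logic cannot discard a sequence of choices that leads nowhere. They must complete it to some member of the family, and this requires a supply of simple members.

\begin{definition}\label{witness}
A \emph{witness system} for $\F$ is a $\Sigma^0_2$ set $U\subseteq L$ with members $E_\varphi\in\F$, for $\varphi\in U$, such that:
\begin{enumerate}
\item $\varphi\in E_\varphi$ for each $\varphi\in U$;
\item the set $\{(\varphi,\psi)\mid\varphi\in U,\ \psi\in E_\varphi\}$ is $\Sigma^0_2$;
\item every member of $\F$ is a subset of $U$ or is one of the $E_\varphi$.
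\end{enumerate}
It is \emph{injective} if $E_\varphi\neq E_\psi$ whenever $\varphi$ and $\psi$ are syntactically different.
\end{definition}

\begin{lemma}\label{listing}
A family represented by an r.e.\ justified or constrained theory has a witness system. A family represented bijectively by an r.e.\ justified theory has an injective one.
\end{lemma}

\begin{proof}
All computations in this proof use the oracle $K$. They can therefore decide membership in $D$ and entailment from $W$ plus finitely many sentences. Enumerate all finite grounded successful sets as $P_0,P_1,\ldots$, with repetitions allowed.

Starting from such a set $P$, visit every default infinitely often, and add it whenever its precondition is entailed and success is preserved. The union $g(P)$ of the resulting finite stages is selected.

We can decide whether $P_j\subseteq g(P)$. If this holds, $P_j$ is contained in a stage, and its union with every stage is successful. If it does not, take the first default $d$ outside $g(P)$ in a grounded arrangement of $P_j$. Its precondition is in $E(g(P))$, so $g(P)\cup\{d\}$ is not successful. Then the union of $P_j$ with some stage is not successful. It suffices to wait for one of these two events.

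We build a list of selected sets, each named by a sentence. At step $j$, do nothing if $P_j$ is contained in a set already listed. Otherwise, list $g(P_j)$. Call $\varphi\in L$ a \emph{candidate} at this step if $\varphi\in E(P_l)$ for some $l\le j$ with $P_l\subseteq g(P_j)$. The name of $g(P_j)$ is the first candidate that has not been used as a name. It exists because all tautologies are candidates.

Let $U$ be the set of names, let $G_\varphi$ be the set named $\varphi$, and let $E_\varphi=E(G_\varphi)\cap L$. The first two conditions of Definition~\ref{witness} hold. The listed sets are distinct, and each $P_j$ is contained in one of them.

For the third condition, let $G$ be a selected set that is never listed, and let $\varphi\in E(G)\cap L$. Choose $P_l\subseteq G$ with $\varphi\in E(P_l)$. Suppose that only finitely many listed sets contain $P_l$. By maximality, none of them contains $G$. Some $P_j$ with $P_l\subseteq P_j\subseteq G$ is then contained in no listed set, which is impossible. Hence $\varphi$ is a candidate at infinitely many steps. Only finitely many sentences precede it, so it is eventually used. Thus $E(G)\cap L\subseteq U$.

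In justified default logic, the sets $G_\varphi$ generate distinct extensions by Lemma~\ref{recover}. If the representation is bijective, their restrictions are also distinct.
\end{proof}

\begin{theorem}\label{effective}
For representations of a family $\F$ by r.e.\ theories, the following hold.
\begin{enumerate}
\item In rational default logic, $\F$ is representable if and only if it is $\Sigma^1_1$, and it is then bijectively representable.
\item In Reiter default logic, $\F$ is representable if and only if it is $\Sigma^1_1$. It is bijectively representable if and only if it is $\Delta^1_1$.
\item In constrained default logic, $\F$ is representable if and only if it is nonempty, is $\Sigma^1_1$ and has a witness system, and it is then bijectively representable.
\item In justified default logic, $\F$ is representable if and only if it is representable in constrained default logic. It is bijectively representable if and only if it is nonempty, is $\Delta^1_1$ and has an injective witness system.
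\end{enumerate}
\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{upper} and~\ref{listing}.

For a $\Sigma^1_1$ family, take a computable tree $S_0$ and a computable map $f$ as in Property~\ref{light}, injective on the branches if the family is $\Delta^1_1$. Let $\lambda(\sigma)$ be the set of sentences that the algorithm for $f$ places in its output within $|\sigma|$ steps, reading only $\sigma$. These labels are finite and computable, they grow along chains, and $\lambda(C)=f(C)$ for every branch $C$. The theories $N^+(S_0)$ and $H^+(S_0)$ are r.e., and Lemma~\ref{branches} proves claims 1 and 2.

For claims 3 and 4, fix a witness system. The set of the $E_\varphi$ is arithmetical. Hence $\F_0=\F\setminus\{E_\varphi\mid\varphi\in U\}$ is $\Sigma^1_1$, and it is $\Delta^1_1$ if $\F$ is. Take $S_0$ and $\lambda$ as above for $\F_0$. For $\sigma\in S_0$, let $\varphi_\sigma$ be the conjunction of $\lambda(\sigma)$, padded with conjuncts $\top$ so that $\sigma\mapsto\varphi_\sigma$ is a computable injection with decidable range.

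Enlarge $S_0$ to a computable forest $S_1$ by adding a leaf $e_\varphi$ for each $\varphi\in L$. This leaf is immediately above $\sigma$ if $\varphi=\varphi_\sigma$, and it is isolated if $\varphi$ is not of this form. Let $S\subseteq S_1$ consist of the nodes $\sigma\in S_0$ with $\varphi_\sigma\in U$ and of the leaves $e_\varphi$ with $\varphi\in U$. Label $e_\varphi$ by $E_\varphi$. The forest $S$ is nonempty because $\F$ is. Its maximal chains are of two kinds.
\begin{description}
\item[Finite.] Every node of $S\cap S_0$ has a leaf above it. So there is exactly one finite maximal chain for each $\varphi\in U$, which ends in $e_\varphi$. Its label is $E_\varphi$, because $\varphi$ entails the labels below $e_\varphi$.
\item[Infinite.] An infinite chain is contained in a branch of $S_0$. Every branch $C$ of $S_0$ lies in $S$, since $\varphi_\sigma\in\lambda(C)\subseteq U$ for $\sigma\in C$. So the infinite maximal chains are the branches of $S_0$.
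\end{description}
The labels of the maximal chains are therefore the members of $\F$. Each member occurs once if $\F$ is $\Delta^1_1$ and the witness system is injective. By Lemma~\ref{forest}, the constrained theory $H(S)$ and the justified theory $N(S)$ give the required representations.

It remains to make these theories r.e. Their background can be replaced by the computable set $W_{S_1}$, since the additional atoms can be set to false in the proof of Lemma~\ref{forest}. Their set of defaults $D$ is $\Sigma^0_2$. Hence there is a computable function $u$ such that $d\in D$ if and only if $u(d,t)\notin K$ for some $t$.

Take new atoms $k_n$, and add to the background those with $n\in K$. Replace $D$ by all defaults
\[
d_t=\frac{\pre(d):\just(d)\wedge\neg k_{u(d,t)}}{\cons(d)},
\]
where $t\in\omega$ and $d$ ranges over all defaults of the language without the atoms $k_n$. The resulting theory is r.e. Call $d_t$ \emph{live} if $u(d,t)\notin K$. A set of new defaults is successful if and only if all of them are live and the underlying defaults form a successful subset of $D$. By maximality, a new selected set consists of all live versions of the defaults of an old one, and every old one arises in this way. Each extension only gains the fixed atoms $k_n$ with $n\in K$. Neither the represented family nor the number of copies changes.
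\end{proof}

For finite propositional theories, the possible lack of extensions is the only obstacle to a polysize translation from Reiter into justified or constrained default logic~\cite{Lib}. For r.e.\ theories there are other obstacles.

\begin{corollary}
Some r.e.\ Reiter theory with exactly one extension has no faithful translation into an r.e.\ justified or constrained theory. Some r.e.\ constrained theory with exactly two extensions has no bijective translation into an r.e.\ justified theory.
\end{corollary}

\begin{proof}
Let $A\subseteq\omega$ be arithmetical but not $\Sigma^0_2$. For distinct atoms $p_n$, let $E=\Cn(\{p_n\mid n\in A\})$ and $E^*=\Cn(\{p_n\mid n\in\omega\})$. The set $E$ is not $\Sigma^0_2$, so it is never one of the $E_\varphi$. The $\Delta^1_1$ family $\{E\}$ thus has no witness system.

The $\Delta^1_1$ family $\{E,E^*\}$ has the witness system with $U=E^*$ and $E_\varphi=E^*$. It has no injective one, as $U$ would be finite and could not contain $E$. Theorem~\ref{effective} provides bijective representations of the two families in Reiter and constrained default logic respectively, and it excludes the stated translations of them.
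\end{proof}

\section{Polynomial Time Translations}

In this section, $D=\{d_1,\ldots,d_m\}$ is a finite set of closed defaults, $W$ is finite, and the logic is first-order without built-in equality.

The extensions depend on exponentially many consistency tests, for which there is no decision procedure. All answers can however be computed from the \emph{number} of inconsistent tests, and this number has $O(m)$ bits. The translated theory first finds this number by binary search. It then chooses an extension bit by bit, only making choices that can be completed. Counting the positive answers is a known technique in the study of bounded queries~\cite{BGGO} and of exponential hierarchies~\cite{Hem}.

\subsection{Preliminary Results}

We need two standard facts about first-order logic. The first is where the absence of equality is used.

\begin{lemma}\label{product}
Let $A$ and $B$ be sets of sentences over disjoint signatures, with $B$ consistent. A sentence $\varphi$ over the signature of $A$ follows from $A\cup B$ if and only if it follows from $A$.
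\end{lemma}

\begin{proof}
Let $M$ be a model of $A\cup\{\neg\varphi\}$ and $N$ a model of $B$. On $M\times N$, interpret the symbols of the first signature through the first coordinate, giving the values of functions a fixed second coordinate. Treat the second signature symmetrically. Each projection is onto, commutes with the corresponding functions, and preserves the corresponding predicates in both directions. It therefore preserves the truth value of sentences without equality. Hence $M\times N$ satisfies $A\cup B\cup\{\neg\varphi\}$. The other direction is immediate.
\end{proof}

\begin{lemma}\label{query}
Fix an r.e.\ set $J$ of pairs of binary strings. Given a string $w$ and distinct atoms $v_1,\ldots,v_t,q$, one can build in polynomial time a finite set of sentences, all of whose other symbols are new, with the following property. A truth assignment to these atoms extends to a model if and only if $q$ is true or $(w,v_1\cdots v_t)\notin J$.
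\end{lemma}

\begin{proof}
Encode a string $u$ as a term $\bar u$, using a constant $\varepsilon$ and functions $a_0,a_1$ that append a bit. Some finite definite program derives $\mathit{Acc}(\bar w,\bar u)$ exactly when $(w,u)\in J$~\cite{Tar}. Add to it $I_0(\varepsilon)$ and the universal closures of
\[
I_{i-1}(x)\wedge\neg v_i\to I_i(a_0(x)),\qquad
I_{i-1}(x)\wedge v_i\to I_i(a_1(x)),\qquad
I_t(x)\wedge\mathit{Acc}(\bar w,x)\to q,
\]
for $1\le i\le t$. Fix the values of the $v_i$. If the pair is in $J$, then $q$ follows. In any case, the least Herbrand model of all clauses but the last is a model when $q$ is true. It is also a model when $q$ is false and the pair is not in $J$.
\end{proof}

We say that these sentences \emph{force $q$ if} $(w,v_1\cdots v_t)\in J$.

\subsection{From Any Semantics to Normal}

Fix one of the four semantics for $T=\dt DW$. The \emph{code} of an extension $E$ is the string in $\{0,1\}^m$ whose $i$-th bit tells whether $\cons(d_i)\in E$. It determines $E$, which is generated by $W$ and the consequences having bit $1$.

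For each quadruple $(A,B,C,C')$ of subsets of $D$ we have a \emph{test}, the set
\[
W\cup\cons(A)\cup\just(B)\cup\{\neg\pre(d)\mid d\in C\}\cup\{\neg\cons(d)\mid d\in C'\}.
\]
The selected sets and the codes can be computed once it is known which tests are consistent. Let $r\le 2^{4m}$ be the number of inconsistent tests, counted by quadruples and written with $k=4m+1$ bits.

Let $\mathit{Codes}(T,t)$ be the following procedure. It enumerates proofs until $t$ tests have been found inconsistent, declares the other tests consistent, and lists the codes accordingly. For $t=r$ it halts with the correct list.

The translated theory $T'$ has new atoms $r_1,\ldots,r_k$ and $g_0,\ldots,g_{k+m}$, and new atoms $c_i,q_{i,0},q_{i,1}$ for $1\le i\le m$. Its background consists of $W$, the fact $g_0$, and sentences that
\begin{itemize}
\item force $r_j$ if at least $t$ tests are inconsistent, where $t$ is the $k$-bit number $r_1\cdots r_{j-1}10\cdots0$;
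\item force $q_{i,e}$ if $\mathit{Codes}(T,r_1\cdots r_k)$ halts and lists a code beginning with $c_1\cdots c_{i-1}e$.
\end{itemize}
These conditions are uniformly r.e. Lemma~\ref{query} therefore applies with a single set $J$, the string $w$ describing $T$ and the atom to be forced. Each application uses its own new symbols. Writing $\alpha\Rightarrow\gamma$ for $\frac{\alpha:\gamma}{\gamma}$, the defaults of $T'$ are the following, for $1\le j\le k$ and $1\le i\le m$:
\[
\begin{array}{ll}
g_{j-1}\Rightarrow\neg r_j\wedge g_j, &\quad g_{j-1}\wedge r_j\Rightarrow g_j,\\[4pt]
g_{k+i-1}\wedge q_{i,0}\Rightarrow\neg c_i\wedge g_{k+i}, &\quad
g_{k+i-1}\wedge q_{i,1}\Rightarrow c_i\wedge\cons(d_i)\wedge g_{k+i}.
\end{array}
\]

\begin{theorem}\label{polytime}
Consider finite closed first-order theories without equality. For each of the four semantics, there is a polynomial-time translation into normal theories that is bijective faithful on all theories having an extension. There are also polynomial-time translations into Reiter and rational default logic that are bijective faithful whether or not an extension exists.
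\end{theorem}

\begin{proof}
The theory $T'$ is built in polynomial time. Order the atoms as
\[
r_1,\ldots,r_k,\ q_{1,0},q_{1,1},c_1,\ \ldots,\ q_{m,0},q_{m,1},c_m.
\]
A forcing condition only depends on atoms preceding the one it forces. An assignment to an initial segment that respects its forcing conditions can thus be completed by making all later atoms true. Once these atoms have values, the sets given by Lemma~\ref{query} have disjoint signatures. By Lemma~\ref{product}, they are jointly consistent with any consistent set of sentences of the original language.

Say that the two defaults concluding $g_t$ have \emph{level} $t$. For $t\ge1$, the atom $g_t$ follows from a successful set only if this set contains a default of level $t$. So the levels are reached in order. We examine them by induction.
\begin{description}
\item[Level $j\le k$.] The atoms $r_1,\ldots,r_{j-1}$ have been fixed to the first bits of $r$. Then $r_j$ is forced exactly when the $j$-th bit of $r$ is $1$. In that case only the second default of the level can be applied. Otherwise $\neg r_j$ is consistent, and only the first can. Either way $r_j$ is fixed to the correct value, and the other default is permanently excluded.
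\item[Level $k+i$.] All bits of $r$ are fixed, and $c_1,\ldots,c_{i-1}$ are fixed to a string $u$. Then $q_{i,e}$ is entailed exactly when $ue$ is a prefix of a code. In that case the corresponding default can be applied, because $W$ and the original consequences indicated by $ue$ lie in an extension of $T$. Applying it permanently excludes the other default of the level.
\end{description}
If $T$ has an extension, the selected sets of $T'$ thus correspond to the codes. Different codes give contradictory extensions. The extension of $T'$ for the code of $E$ is generated by $E$ and a consistent set of sentences over new symbols. By Lemma~\ref{product}, it is a copy of $E$.

If $T$ has no extension, no default above level $k$ is applied and $g_{k+m}$ is not derived. In Reiter and rational default logic, adding the default $\frac{:\neg g_{k+m}}{\bot}$ removes exactly the extensions that do not contain $g_{k+m}$. This proves the second claim.
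\end{proof}

The theory $T'$ is first-order even when $T$ is propositional. The theorem is therefore compatible with the complexity-theoretic obstacles to propositional translations in~\cite{Lib,LibFS}.

\section{Modular Translations}

We now consider finite propositional theories. In the modular translations of~\cite{Got,Jan}, the defaults are translated once and the facts are copied unchanged. We allow each fact to be rewritten in an arbitrary way.

\begin{definition}
Let $D$ be a finite set of defaults over a finite alphabet $X$. A \emph{modular translation} of $D$ consists of a finite propositional theory $\dt{D'}{W'}$, a finite alphabet $Z\supseteq X$, and a map $\tau$ from clauses over $X$ to formulae over $Z$. For every consistent set $W$ of clauses over $X$, the theory
\[
\dt{D'}{W'\cup\{\tau(C)\mid C\in W\}}
\]
must be a faithful translation of $\dt DW$.
\end{definition}

No bound is placed on the length of formulae or on the time needed to compute them. The theory $\dt{D'}{W'}$ may use any number of variables outside $Z$. The definition covers translations that rewrite the facts on several alphabets, such as the one from constrained to Reiter default logic in~\cite{DS} and the one from justified to constrained default logic in~\cite{Lib}.

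\subsection{A Family of Theories with At Most Two Extensions}

Let $X=\{x_1,\ldots,x_n,y,p\}$ and
\[
D_n=\left\{\frac{:x_i}{\top},\ \frac{:\neg x_i}{\top}\ \middle|\ 1\le i\le n\right\}\cup\left\{\frac{:p}{p}\right\}.
\]
The constrained and rational semantics coincide on these defaults. We identify $\alpha\in\{0,1\}^n$ with the corresponding conjunction of literals over $x_1,\ldots,x_n$, and use the clauses
\[
C_{\alpha,0}=(\alpha\wedge p\to\neg y),\qquad C_{\alpha,1}=(\alpha\wedge p\to y).
\]

\begin{lemma}\label{two}
Let $W$ be a set of such clauses. Every constrained extension of $\dt{D_n}W$ is $\Cn(W)$ or $\Cn(W\cup\{p\})$. An extension not containing $p$ exists if and only if $W$ contains both $C_{\alpha,0}$ and $C_{\alpha,1}$ for some $\alpha$.
\end{lemma}

\begin{proof}
Every assignment making $p$ false satisfies $W$. There is thus one maximal globally successful set for each $\alpha$. It contains the $n$ defaults whose justifications form $\alpha$, and it contains $\frac{:p}{p}$ exactly when $W\cup\{\alpha,p\}$ is consistent. The latter fails exactly when both clauses for $\alpha$ are in $W$.
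\end{proof}

\subsection{From Constrained and Rational to Reiter and Justified}

Fix a modular translation of $D_n$ into Reiter or justified default logic. Let $s=|D'|$ and $z=|Z|$. We start from a background containing one clause of each pair. Completing any pair creates an extension without $p$. We show that many pairs can be completed together while the sets of defaults generating these extensions remain selected and distinct. Arguments of this kind are familiar from oracle results on the number of accepting paths~\cite{Bei}. Here the initial background must first be chosen so as to control the map $\tau$.

\begin{lemma}\label{random}
There is a function $c:\{0,1\}^n\to\{0,1\}$ with the following property. Every assignment to $Z$ that satisfies all formulae $\tau(C_{\alpha,c(\alpha)})$ falsifies $\tau(C_{\alpha,1-c(\alpha)})$ for at most $z$ strings $\alpha$.
\end{lemma}

\begin{proof}
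For an assignment $u$, let $t(u)$ be the number of strings $\alpha$ such that $u$ falsifies at least one of $\tau(C_{\alpha,0})$ and $\tau(C_{\alpha,1})$. For uniformly random $c$, the probability that $u$ satisfies all $\tau(C_{\alpha,c(\alpha)})$ is at most $2^{-t(u)}$. The probability that this happens for some $u$ with $t(u)>z$ is at most $2^z2^{-z-1}<1$.
\end{proof}

Fix such a function $c$. For $A\subseteq\{0,1\}^n$, let
\[
W_A=\{C_{\alpha,c(\alpha)}\mid\alpha\in\{0,1\}^n\}\cup\{C_{\alpha,1-c(\alpha)}\mid\alpha\in A\},
\qquad V_A=W'\cup\{\tau(C)\mid C\in W_A\}.
\]
Applying Lemma~\ref{random} to a model of $V_A\cup\Psi$ gives the following property, for any set of formulae $\Psi$.

\begin{property}\label{protect}
If $V_A\cup\Psi$ is consistent, there is a set $B$ of at most $z$ strings, disjoint from $A$, such that $V_{A'}\cup\Psi$ is consistent for every $A'$ disjoint from $B$.
\end{property}

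Call $G\subseteq D'$ \emph{good for $A$} if it is selected in $\dt{D'}{V_A}$ and its extension does not contain $p$. By Lemma~\ref{two}, a good set for $A$ exists if and only if $A\neq\emptyset$, and every such set generates a copy of $\Cn(W_A)$.

\begin{lemma}\label{persist}
If $G$ is good for $\{\alpha\}$, there is a set $B$ of at most $(s+1)z$ strings, not containing $\alpha$, such that $G$ is good for every $A$ that contains $\alpha$ and is disjoint from $B$.
\end{lemma}

\begin{proof}
The following sets are consistent with $V_{\{\alpha\}}$:
\begin{itemize}
\item $\cons(G)\cup\{\neg p\}$;
\item $\cons(G)\cup\{\just(d)\}$, for each $d\in G$;
\item $\cons(G)\cup\{\neg\pre(d)\}$, for each $d\notin G$ whose precondition is not in the extension.
\end{itemize}
There are at most $s+1$ of them. Let $B$ be the union of the sets that Property~\ref{protect} gives for them, and let $A$ be as in the statement.

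Since $V_A\supseteq V_{\{\alpha\}}$, the set $G$ remains grounded. The listed sets remain consistent, so $G$ remains locally successful and does not yield $p$. If $d\notin G$ has its precondition entailed under $V_A$, it already had under $V_{\{\alpha\}}$. It was then excluded by an inconsistency, which persists under $V_A$. So $G$ remains complete.
\end{proof}

\begin{lemma}\label{few}
A set $G\subseteq D'$ is good for at most $sz$ singletons.
\end{lemma}

\begin{proof}
Assume that $G$ is good for some singleton. Under the weaker background $V_\emptyset$, it is locally successful and does not yield $p$. As it is not good for $\emptyset$, one of two cases holds under $V_\emptyset$.
\begin{description}
\item[$G$ is not grounded.] Let $G_0$ be its largest grounded subset. The sets $\cons(G_0)\cup\{\neg\pre(d)\}$, for $d\in G\setminus G_0$, are consistent with $V_\emptyset$. If they are all consistent with $V_{\{\alpha\}}$, then $G$ is not grounded under $V_{\{\alpha\}}$ either. Indeed, in any arrangement of $G$, the first default outside $G_0$ lacks its precondition.
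\item[$G$ is not complete.] Some $d\notin G$ has its precondition entailed and satisfies the condition for being added. This condition states the consistency with $V_\emptyset$ of one set in Reiter default logic, and of $|G|+1\le s$ sets in justified default logic. If these sets are all consistent with $V_{\{\alpha\}}$, then $G$ is not complete under $V_{\{\alpha\}}$ either.
\end{description}
In both cases, $G$ can be good for $\{\alpha\}$ only if one of at most $s$ fixed sets, each consistent with $V_\emptyset$, is inconsistent with $V_{\{\alpha\}}$. By Property~\ref{protect}, this happens for at most $sz$ strings $\alpha$.
\end{proof}

\begin{theorem}\label{modular}
Consider a modular translation of $D_n$ from constrained or rational default logic into Reiter or justified default logic, with $s$ defaults and $|Z|=z$. For some set of clauses $W$, the theory $\dt{D_n}W$ has at most two extensions, and one of them has at least
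\[
\frac{2^n}{(3s+2)z}
\]
copies. In particular, if the translation is bijective for all $W$, then $(3s+2)z\ge2^n$.
\end{theorem}

\begin{proof}
For each $\alpha$ choose a set $G_\alpha$ that is good for $\{\alpha\}$, and let $B_\alpha$ be given by Lemma~\ref{persist}. Join two distinct strings $\alpha$ and $\beta$ by an edge if $\beta\in B_\alpha$, or $\alpha\in B_\beta$, or $G_\alpha=G_\beta$. By Lemmas~\ref{persist} and~\ref{few}, this graph has average degree at most
\[
2(s+1)z+sz-1=(3s+2)z-1.
\]
By Tur\'an's theorem, a graph with $N$ vertices and average degree $\delta$ has an independent set of size at least $N/(\delta+1)$. Let $A$ be such a set.

For each $\alpha\in A$, the set $A$ is disjoint from $B_\alpha$, so $G_\alpha$ is good for $A$. These sets of defaults are distinct. By Lemma~\ref{recover} they generate distinct extensions, all of which are copies of $\Cn(W_A)$.
\end{proof}

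\begin{corollary}
No bijective faithful translation from constrained or rational default logic into Reiter or justified default logic is polynomial and modular in the sense of~\cite{Jan}.
\end{corollary}

\begin{proof}
Such a translation has $Z=X$ and $\tau$ equal to the identity. On $D_n$ it needs $\Omega(2^n/n)$ defaults by Theorem~\ref{modular}.
\end{proof}

\section{Conclusions}

When countably many new symbols are allowed and extensions may be repeated, the four default logics represent the same nonempty families. Requiring a bijection divides them into two groups. Reiter and justified extensions determine the defaults that generate them, and these two logics represent only Borel families. Constrained and rational extensions do not, and these two logics reach every nonempty analytic family. The repetitions in the translations of Delgrande and Schaub thus reflect a difference in expressive power. For open defaults they cannot even be reduced to countably many per extension.

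For finite closed theories, the answer depends on what the translated theory can use. First-order logic without equality can carry out the search for a canonical description of each extension, and bijective translations then take polynomial time. A modular propositional translation cannot do so with polynomially many defaults and variables. A polysize bijective translation between finite propositional theories, from the global to the local semantics, is not excluded by our results. If one exists, it cannot be modular with a polynomial number of defaults and variables depending on the original defaults and alphabet alone.

\begin{thebibliography}{99}

\bibitem{Bei} R. Beigel. On the relativized power of additional accepting paths. In \emph{Proc.\ 4th Structure in Complexity Theory Conference}, 1989.

\bibitem{BGGO} R. Beigel, W. Gasarch, J. Gill, and J. Owings. Terse, superterse, and verbose sets. \emph{Information and Computation}, 103, 1993.

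\bibitem{DS} J. Delgrande and T. Schaub. Expressing default logic variants in default logic. \emph{Journal of Logic and Computation}, 15, 2005.

\bibitem{DSJ} J. Delgrande, T. Schaub, and W. K. Jackson. Alternative approaches to default logic. \emph{Artificial Intelligence}, 70, 1994.

\bibitem{Fer} A. Ferry. A topological characterization of the stable and minimal model classes of propositional logic programs. \emph{Annals of Mathematics and Artificial Intelligence}, 15, 1995.

\bibitem{FM} C. Froidevaux and J. Mengin. Default logics: a unified view. \emph{Computational Intelligence}, 10, 1994.

\bibitem{Got} G. Gottlob. Translating default logic into standard autoepistemic logic. \emph{Journal of the ACM}, 42, 1995.

\bibitem{Hem} L. Hemachandra. The strong exponential hierarchy collapses. \emph{Journal of Computer and System Sciences}, 39, 1989.

\bibitem{Jan} T. Janhunen. On the intertranslatability of non-monotonic logics. \emph{Annals of Mathematics and Artificial Intelligence}, 27, 1999.

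\bibitem{Kec} A. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{Lib} P. Liberatore. Bijective faithful translations among default logics. arXiv:0707.3781, 2007.

\bibitem{LibFS} P. Liberatore. Where fail-safe default logics fail. arXiv:cs/0403032, 2004.

\bibitem{Luk} W. {\L}ukaszewicz. Considerations on default logic: an alternative approach. \emph{Computational Intelligence}, 4, 1988.

\bibitem{MNR92} V. W. Marek, A. Nerode, and J. Remmel. A theory of nonmonotonic rule systems II. \emph{Annals of Mathematics and Artificial Intelligence}, 5, 1992.

\bibitem{MNR94} V. W. Marek, A. Nerode, and J. Remmel. The stable models of a predicate logic program. \emph{Journal of Logic Programming}, 21, 1994.

\bibitem{MNR97} V. W. Marek, A. Nerode, and J. Remmel. Complexity of recursive normal default logic. \emph{Fundamenta Informaticae}, 1997.

\bibitem{MTT} V. W. Marek, J. Treur, and M. Truszczy\'nski. Representation theory for default logic. \emph{Annals of Mathematics and Artificial Intelligence}, 21, 1997. Also arXiv:cs/9901016.

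\bibitem{MT} A. Mikitiuk and M. Truszczy\'nski. Constrained and rational default logics. In \emph{Proc.\ IJCAI}, 1995.

\bibitem{Mos} Y. Moschovakis. \emph{Descriptive Set Theory}. Second edition, American Mathematical Society, 2009.

\bibitem{Rei} R. Reiter. A logic for default reasoning. \emph{Artificial Intelligence}, 13, 1980.

\bibitem{Tar} S.-\AA. T\"arnlund. Horn clause computability. \emph{BIT}, 17, 1977.

\end{thebibliography}

\end{document}
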